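# Beyond Surrogate Models: A Tight Leakage Bound for Weight Updates of Two-Layer Linear Networks on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate model attacks on Federated Learning (FL) treat a multi-step weight update as an imperfect gradient, and then invert that gradient. We construct an example in which this approach misses essentially all of the leakage. A client trains a two-layer linear network with logistic loss on $N$ Gaussian samples. It runs $E$ reshuffled epochs with batch size $B\ge E$, where $E$ and $B$ are fixed. We assume dimension $d\gg N$, a width larger than the number of local steps, a learning rate $o(N^{-3/4})$, and exact arithmetic. As $N\to\infty$, the fraction of the data variance that can be reconstructed from one update tends to exactly $E/B$, and polynomial-time attacks come arbitrarily close to it. In contrast, $o(N)$ exact gradients at adaptively chosen models reveal a vanishing fraction. So does every local minimizer of a surrogate objective with $o(N)$ gradient evaluations and a Gaussian prior. At $E=B$, the gap is between reconstructing almost nothing and almost everything.

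## 1. Introduction

In Federated Averaging (McMahan et al., 2017), a client performs $T$ steps of stochastic gradient descent (SGD) and reveals only the resulting weights. The Surrogate Model Extension (SME) of Zhu, Yao and Blaschko (2023) attacks such an update by searching for a model whose gradient points along it. Their analysis bounds the remaining angle, and they ask whether other families of surrogate models can do better.

If the angle were zero, the adversary would be left with an ordinary gradient inversion problem. It is therefore natural to regard gradient inversion as the best case for an attack on weight updates, and local steps as an obstacle to reaching it.

In this work, we show that this view can be wrong by the largest possible margin. Our example is a two-layer linear network trained on $N$ high-dimensional Gaussian samples, with $E\le B$, width above $T$ and a small learning rate (Assumption 3.1). The weights are observed exactly. We normalize the error so that a blind guess scores $1$.

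| Reconstruction method | Error, up to $o(1)$ |
|---|---|
| Any estimator given $k$ exact gradients | at least $1-k/N$ |
| Any local minimizer with $k$ surrogate models and a Gaussian prior | at least $1-2k/N$ |
| Best estimator given one weight update | exactly $1-E/B=1-T/N$ |

**Our contributions** are the following. (i) We prove the two lower bounds in the table. The second allows any family of surrogate models and any matching loss. (ii) Under rank conditions, we recover all local gradients of a factored linear layer in closed form from its initial and final weights. (iii) We turn these gradients into an asymptotically optimal reconstruction without knowing the batches. In our example, each of the first $B$ epochs leaks a further $1/B$ of the data.

**Paper Organization.** Section 2 reviews earlier work, and Section 3 defines the example. Section 4 states the results, and Section 5 discusses their scope. Appendix A contains the proofs.

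## 2. Related Works

Gradient inversion was developed by Zhu et al. (2019) and Geiping et al. (2020). Dimitrov et al. (2022) attack weight updates by simulating local training. SME replaces the simulation by one gradient evaluation. Xia et al. (2025) use two evaluations that may leave the segment between the endpoints, and Ghosh and Bhattacharya (2026) use quadrature along a learned curve. Proposition 4.2 applies to the matching terms of all three surrogate methods.

The closest theoretical work is that of Liu et al. (2024). For two-layer networks, they bound the reconstruction error after two local steps and obtain the same orders as for one step. They also note that one gradient of a linear network does not identify individual samples. Du et al. (2024) analyze local steps as a source of obfuscation. Dimitrov et al. (2024) reconstruct batches exactly from ReLU sparsity, also from weight updates, but the structure they use is already present in one gradient. We know of no earlier matching bounds on the leakage as a function of $E$ and $B$.

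Several of our techniques have precedents.

- The Gaussian conditioning argument is standard (Bolthausen, 2014).
- Removing one factor of a matrix product at a time is the layer peeling idea of inverse scattering (Bruckstein and Kailath, 1987).
- Sweeney (2026) studies the traces that noncommuting training steps leave in the weights.
- Proposition 4.9 is in the spirit of recovering a path from its signature (Pfeffer et al., 2019).
- Carlini et al. (2021) infer which mixtures share a sample from their pairwise similarities, as we do for batches.

## 3. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\operatorname{col}$ for the column space, and $M^+$ for the pseudoinverse.

### 3.1. Local Training of a Two-Layer Linear Network

The network has weights $Z=[W\ \ a]\in\mathbb R^{m\times(d+1)}$ and computes $x\mapsto\theta^\top x$, where $\theta=W^\top a$. The logistic loss sees an input and its $\pm1$ label only through their product. We call this product the sample $x_i$, and set $X=[x_1\cdots x_N]$. The loss on a batch $\mathcal B$ is
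$$\ell_{\mathcal B}(Z,X)=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\log\bigl(1+e^{-\theta^\top x_i}\bigr).$$
With $\psi(z)=1/(1+e^z)$, its gradient is
$$\nabla_Z\ell_{\mathcal B}=-\frac1{|\mathcal B|}\bigl[\,a(Xc)^\top\ \ \ WXc\,\bigr],\qquad c_i=\psi(\theta^\top x_i)\,\mathbf 1\{i\in\mathcal B\}.\tag{1}$$

In each of $E$ epochs, the client partitions its samples into batches of size $B$. This gives batches $\mathcal B_1,\dots,\mathcal B_T$ with $T=EN/B$. The client takes one SGD step of size $\eta$ per batch, moving from $Z_0$ to $Z_T$.

### 3.2. Threat Model

The adversary is passive. It knows $Z_0,Z_T,N,B,E,\eta$, but not the batches. Running time counts arithmetic operations and comparisons on exact reals. The error of an estimate $\widehat X$ is
$$\operatorname{err}(\widehat X)=\frac1N\min_\Pi\|\widehat X\Pi-X\|_F^2,$$
where $\Pi$ ranges over permutation matrices.

**Assumption 3.1.** The integers $1\le E\le B$ are fixed, and $N\to\infty$ through multiples of $B$. We have
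$$d/N\to\infty,\qquad m\ge T+1,\qquad 0<\eta=o(N^{-3/4}).$$
The entries of $X$ are $\mathcal N(0,1/d)$, those of $Z_0$ are $\mathcal N(0,1/m)$, and each epoch uses a uniform shuffle. All of these are independent.

The estimate $\widehat X=0$ then has expected error $1$. The condition on $\eta$ allows any constant training horizon $\eta T$.

### 3.3. Surrogate Objectives

A *surrogate objective with $k$ evaluations* is a function $\mathcal L(\tilde X,\omega)$ of dummy data $\tilde X\in\mathbb R^{d\times N}$ and auxiliary variables $\omega$. It may depend arbitrarily on $\omega$, $Z_0$ and $Z_T$. It depends on $\tilde X$ only through the losses and gradients at $k$ models and batches, which are functions of $(\omega,Z_0,Z_T)$.

The cosine loss $\mathcal L_{sim}$ of SME has $k=1$, with $\omega=\alpha$ and surrogate model $\alpha Z_0+(1-\alpha)Z_T$.

## 4. Inverting Weight Updates beyond Surrogate Models

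We first bound what gradients reveal. We then recover the local steps from the update, and use them to match the bound.

### 4.1. Limits of Gradient Inversion

A *gradient query* chooses a model $Z$ and a batch $\mathcal B$, and returns $\nabla_Z\ell_{\mathcal B}(Z,X)$ on the private data.

**Theorem 4.1.** *Let $X$ have independent $\mathcal N(0,1/d)$ entries, and let $k\le\min(N,d)$. Every estimator that uses $k$ adaptive gradient queries, together with any information independent of $X$, satisfies*
$$\mathbb E\operatorname{err}(\widehat X)\ge\Bigl(1-\frac kN\Bigr)\Bigl(1-\frac kd\Bigr)-\frac{4\log N+2}{d}.$$

The case $k=1$ covers an ideal extension that replaces the update by an exact gradient. An actual surrogate objective also sees $Z_T$, so it needs a separate argument.

**Proposition 4.2.** *Let $\mathcal L$ be a surrogate objective with $k$ evaluations for the network of Section 3.1. For every $(\tilde X,\omega)$ there are orthogonal projectors $P$ and $Q$, each with a kernel of dimension at most $k$, such that*
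$$\mathcal L(\tilde X+PYQ,\omega)=\mathcal L(\tilde X,\omega)\quad\text{for all }Y\in\mathbb R^{d\times N}.$$
*For $\lambda>0$, every local minimizer of $\mathcal L+\lambda\|\tilde X\|_F^2$ has $\operatorname{rank}\tilde X\le2k$. If $d\ge N$, its error is at least $(1-2k/N)\,\sigma_{\min}(X)^2$.*

**Remark 4.3.** The quadratic penalty is the exact negative log-prior of Gaussian data, up to constants. Under Assumption 3.1, $\sigma_{\min}(X)\to1$ in probability.

The failure is not caused by poor alignment. Fix an instance with nonzero full gradient $g$ at $Z_0$. Then $Z_0-Z_T=\eta Tg+O(\eta^2)$, so the true data have $\mathcal L_{sim}=O(\eta^2)$ as $\eta\to0$.

### 4.2. Recovering the Local Steps of a Factored Layer

The next result applies beyond our example. Suppose any network contains a layer $x\mapsto A^\top Wx$, with $W\in\mathbb R^{m\times d}$ and $A\in\mathbb R^{m\times q}$, and its loss depends on these matrices only through $W^\top A$.

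Let $U_t\in\mathbb R^{d\times q}$ be $-\eta$ times the gradient of the $t$-th batch loss with respect to $W^\top A$. For $Z_t=[W_t\ \ A_t]$, the chain rule gives
$$Z_t=Z_{t-1}F_t,\qquad F_t=I+K(U_t),\qquad K(U)=\begin{bmatrix}0&U\\U^\top&0\end{bmatrix}.\tag{2}$$
Thus $Z_T=Z_0M$ with $M=F_1\cdots F_T$. The steps accumulate in a product, which retains more information than their sum. We write $M_{11}$ and $M_{12}$ for the upper blocks of $M$.

**Assumption 4.4.**

- (a) The $U_t$ are nonzero, and the sum of their column spaces is direct.
- (b) $\operatorname{rank}(U_{t+1}U_t^\top)=\operatorname{rank}U_t$ for $t<T$.
- (c) No $U_t$ has a singular value equal to $1$.
- (d) $Z_0$ is injective on $S=\bigl(\sum_t\operatorname{col}U_t\bigr)\times\bigl(\sum_t\operatorname{col}U_t^\top\bigr)$.

**Theorem 4.5.** *Under Assumption 4.4, Algorithm 1 computes $T$ and $U_1,\dots,U_T$ exactly from $Z_0$ and $Z_T$, in polynomial time.*

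In our example $q=1$, and $U_t$ is the vector $u_t=(\eta/B)Xc_t$, with $c_t$ given by (1) at step $t$. The samples are reused in every epoch, so independence of these vectors requires proof.

**Proposition 4.6.** *In the setting of Section 3.1, let $E\le B$, $d\ge N$ and $m\ge T+1$. For every choice of batches and every $\eta>0$, Assumption 4.4 holds for Lebesgue-almost every $(Z_0,X)$.*

**Remark 4.7.** Theorem 4.5 relies on the discreteness of SGD, which the analysis of SME treats as an error term. Gradient flow conserves $WW^\top-aa^\top$ (Du et al., 2018). Accordingly, with $\exp K(u_t)$ in place of $F_t$, the restriction of $M$ to $S$ would lie in $O(T,1)$. That group has dimension $T(T+1)/2$, whereas the steps have $T^2$ coordinates within their span.

### 4.3. The Optimal Reconstruction Error

**Theorem 4.8.** *Under Assumption 3.1, with the weights observed exactly,*
$$\lim_{N\to\infty}\ \inf_{\text{attacks}}\ \mathbb E\operatorname{err}(\widehat X)=1-\frac EB.$$
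*The lower bound holds even if the adversary knows the batches. For every $\varepsilon>0$, a polynomial-time attack that does not know them has expected error at most $1-E/B+\varepsilon$ for all large $N$.*

The lower bound holds because $T$ gradient queries reproduce the update. For the upper bound, the inner products of the recovered steps show which batches intersect. Almost every sample then appears as a clique of $E$ intersecting batches. This identifies nearly the whole mixing matrix, and ridge regression gives the estimate.

### 4.4. Implementation of the Attack

**Algorithm 1: Recovery of the local steps**

**Input:** $Z_0,Z_T$.

1. Let $P$ project orthogonally onto the row space of $Z_T-Z_0$. Set $M\leftarrow I+(Z_0P)^+(Z_T-Z_0)$.
2. While $M\ne I$:
   - Let $S_{in}$ be the projection of $\operatorname{col}(M-I)$ onto the first $d$ coordinates.
   - Let the columns of $Y$ be a basis of $S_{in}\cap\ker(M_{11}^\top-I)$.
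   - Set $H\leftarrow Y-(M^{-1})_{11}Y$ and $U\leftarrow H(Y^\top H)^{-1}Y^\top M_{12}$.
   - Record $U$, and set $M\leftarrow M(I+K(U))^{-1}$.

**Output:** The recorded matrices in reverse order.

**Algorithm 2: Reconstruction of the samples**

**Input:** The steps $u_1,\dots,u_T$ from Algorithm 1, and an integer $r\ge2$.

1. Set $\widehat U=(2B/\eta)[u_1\cdots u_T]$. Round the entries of $\widehat U^\top\widehat U$ to the nearest elements of $\{0,\dots,B\}$, and call the result $\Gamma$.
2. If $E=1$, let $\widehat J\in\{0,1\}^{N\times T}$ be the incidence matrix of any partition into batches of size $B$.
3. If $E\ge2$, join distinct $s,t$ when $\Gamma_{st}>0$. Take the indicator vectors of all $E$-cliques as the rows of $\widehat J$. Delete rows or append zero rows to obtain $N$ rows.
4. Set $\widehat X=\widehat U(\Gamma+r^{-2}I)^{-1}\widehat J^\top$.

**Output:** $\widehat X$, or $0$ if a step is undefined or $\|\widehat X\|_F^2>4N$.

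Small, well-conditioned steps can also be recovered from inexact observations.

**Proposition 4.9.** *Let $q=1$, and let $U=[u_1\cdots u_T]$ have full column rank and smallest singular value $s$. Suppose $\Lambda=\sum_t\|u_t\|\le1$, and that we are given $T$ and a matrix $\tilde M$ with $\|\tilde M-M\|\le\delta$. Put $\gamma=\Lambda/s$ and $\nu=\Lambda^2+\delta/\Lambda^2$. If $\nu\le\gamma^{-6}/200$, then one singular value decomposition and $O(T)$ matrix products recover every $u_t$ to within $274\,\nu\gamma^6\Lambda$.*

When $Z_0$ has full column rank, a noisy observation $\tilde Z_T$ gives $\tilde M=Z_0^+\tilde Z_T$. For $E=1$ in our example, equation (4) below gives $\gamma=(1+o(1))T$ in probability. Inverse-polynomial values of $\eta$ and $\delta$ then suffice to recover the steps with vanishing relative error.

## 5. Discussion and Conclusion

In our example, one honest update of $T\le N$ steps is asymptotically as useful as the best $T$ adaptively chosen gradients. Improving the alignment of a few surrogate gradients does not expose this leakage. Resistance to gradient inversion is therefore not, on its own, evidence that weight updates are safe.

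**Limitations and Future Work.** The separation uses a linear hidden layer, for which a single gradient is unusually uninformative. Theorem 4.8 also needs Gaussian data, plain SGD and exact arithmetic. We have not proved a finite-precision version for $E\ge2$, and the exponents in Proposition 4.9 are not practical. For other priors, including total variation, Proposition 4.2 establishes only that the matching term is flat. When $E>B$, the steps are linearly dependent and Algorithm 1 does not apply. We leave the optimal error in that range open. We report no experiments.

**Societal Impact.** Our results indicate that privacy audits should examine the multi-step update that is actually transmitted, particularly for models with factored layers.

## A. Proofs

### A.1. Proof of Theorem 4.1

Condition on the side information and on the estimator's randomness. We answer query $j$ more generously, by revealing first $X^\top\theta_j$ and then $Xc_j$. The first answer determines $c_j$. The second determines the gradient, by (1).

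These are linear measurements of $X$, each chosen as a function of earlier answers. Projections of an isotropic Gaussian onto orthogonal subspaces are independent. By induction on the measurements, the conditional law of $X$ given all answers is therefore that of $\bar X+\Xi$. Here $\bar X$ is known, and $\Xi$ is a centered isotropic Gaussian with variance $1/d$ per coordinate on
$$\{Y:\ Y^\top\theta_j=0,\ Yc_j=0\ \text{ for all }j\le k\}.$$
This space has dimension at least $(d-k)(N-k)$. Hence $\mathbb E\|\Xi\|_F^2\ge(d-k)(N-k)/d$.

Given the answers, $\widehat X$ is fixed. For each $\Pi$, choose a matrix $D_\Pi$ of unit Frobenius norm whose span contains $\widehat X\Pi-\bar X$. Put $g_\Pi=\langle\Xi,D_\Pi\rangle$. Then
$$\|\widehat X\Pi-X\|_F^2\ge\|\Xi\|_F^2-g_\Pi^2.$$
Each $g_\Pi$ is a centered Gaussian with variance at most $1/d$, so $\mathbb E\exp(dg_\Pi^2/4)\le\sqrt2$. By Jensen's inequality,
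$$\mathbb E\max_\Pi g_\Pi^2\le\frac4d\log(\sqrt2\,N!)\le\frac{4N\log N+2}{d}.$$
Subtracting and dividing by $N$ proves the claim. ∎

### A.2. Proof of Proposition 4.2

Let $\theta_j$ and $c_j$ be the vectors in (1) for the $k$ evaluations at $(\tilde X,\omega)$. Let $P$ and $Q$ project onto $\{\theta_1,\dots,\theta_k\}^\perp$ and $\{c_1,\dots,c_k\}^\perp$, respectively.

Adding $PYQ$ to $\tilde X$ preserves every $\tilde X^\top\theta_j$, and hence every loss and every $c_j$. It also preserves every $\tilde Xc_j$, and hence every gradient. This proves the first claim.

Along $\tilde X-sP\tilde XQ$, $0\le s\le1$, the penalty strictly decreases unless $P\tilde XQ=0$. A local minimizer therefore satisfies
$$\tilde X=(I-P)\tilde X+P\tilde X(I-Q),$$
so it has rank at most $2k$. Permuting columns preserves rank, and the Eckart–Young theorem gives the error bound. ∎

### A.3. Proof of Theorem 4.5

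Each $F_t$ is symmetric, so $M^\top=F_T\cdots F_1$. Given $(\xi_0,\zeta_0)\in\mathbb R^d\times\mathbb R^q$, define
$$(\xi_t,\zeta_t)=F_t(\xi_{t-1},\zeta_{t-1})=(\xi_{t-1}+U_t\zeta_{t-1},\ \zeta_{t-1}+U_t^\top\xi_{t-1}).$$
If $\xi_T=\xi_0$, then $\sum_tU_t\zeta_{t-1}=0$. By (a), every term vanishes. In that case, for all $t$,
$$U_t\zeta_{t-1}=0,\qquad \xi_t=\xi_0,\qquad \zeta_t=\zeta_{t-1}+U_t^\top\xi_0.\tag{3}$$

**Step 1: Recovering $M$.** Every $F_t$ fixes $S^\perp$ pointwise. Conversely, suppose $M^\top$ fixes $(\xi_0,\zeta_0)$. By (3), $\zeta_{t-1}$ is orthogonal to $U_t^\top\xi_0$. Therefore
$$\|\zeta_0\|^2=\|\zeta_T\|^2=\|\zeta_0\|^2+\sum_t\|U_t^\top\xi_0\|^2.$$
So $U_t^\top\xi_0=0$ for all $t$, and (3) then gives $U_t\zeta_0=0$. This shows $\ker(M^\top-I)=S^\perp$. Reversing the order of the factors gives $\ker(M-I)=S^\perp$.

Thus $M-I$ has row space and column space $S$. By (d), the matrix $Z_T-Z_0=Z_0(M-I)$ also has row space $S$, and $(Z_0P)^+Z_0P=P$. Since $P(M-I)=M-I$, line 1 of the algorithm computes $M$. We also obtain $S_{in}=\sum_t\operatorname{col}U_t$.

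**Step 2: Isolating the last step.** Suppose $M_{11}^\top\xi=\xi$, and start the recursion at $(\xi,0)$. Then (3) holds. If $t<T$ and $\zeta_{t-1}=0$, it gives $\zeta_t=U_t^\top\xi$ and $U_{t+1}U_t^\top\xi=0$.

By (b), the matrices $U_{t+1}U_t^\top$ and $U_t^\top$ have the same kernel, so $\zeta_t=0$. By induction, $U_t^\top\xi=0$ for all $t<T$. Conversely, these equalities imply $M_{11}^\top\xi=\xi$. Hence
$$\operatorname{col}Y=S_{in}\cap\Bigl(\sum_{t<T}\operatorname{col}U_t\Bigr)^\perp.$$
By (a), this space has dimension $\rho=\operatorname{rank}U_T$. The block column $(Y,0)$ is fixed by $F_1,\dots,F_{T-1}$.

**Step 3: Computing the last step.** We have $M^\top(Y,0)=F_T(Y,0)$, so
$$R:=M_{12}^\top Y=U_T^\top Y.$$
A vector of $\operatorname{col}Y$ annihilated by $U_T^\top$ is orthogonal to all of $S_{in}$, and is therefore zero. Thus $R$ has rank $\rho$, and $U_T=VR^\top$ for some $V\in\mathbb R^{d\times\rho}$. From $R^\top=Y^\top U_T=Y^\top VR^\top$ we get $Y^\top V=I$.

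By (c), all factors are invertible, and $M^{-1}(Y,0)=F_T^{-1}(Y,0)$. Put $(H,H')=(I-M^{-1})(Y,0)$, so that $H$ is the matrix in the algorithm. Applying $F_T$ gives
$$H+U_TH'=0,\qquad U_T^\top H+H'=R.$$
The first equation says $H=-VR^\top H'$. Since $Y^\top V=I$, it follows that $H=V(Y^\top H)$.

If $Hv=0$, the two equations give $U_TRv=0$. As $Rv\in\operatorname{col}U_T^\top$, this forces $Rv=0$ and hence $v=0$. So $H$ is injective, and $Y^\top H$ is invertible. We conclude that
$$U_T=H(Y^\top H)^{-1}Y^\top M_{12}.$$

After $F_T$ is removed, conditions (a)–(c) hold for the remaining factors. By Step 1, their product equals $I$ only when none remain. The loop therefore runs exactly $T\le d$ times. ∎

### A.4. Proof of Proposition 4.6

Each $u_t$ is a real-analytic function of $(Z_0,X)$. A nonzero real-analytic function on Euclidean space vanishes only on a null set.

The function $\|u_t\|^2-1$ is nonzero at $X=0$, so (c) holds almost everywhere. For $q=1$, (b) follows from (a). Conditions (a) and (d) hold whenever
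$$W_0u_1,\ \dots,\ W_0u_T,\ a_0$$
are linearly independent. Their Gram determinant is analytic, so it suffices to find one instance in which they are independent.

Any $j$ batches cover at least $jB/E\ge j$ samples. By Hall's theorem, there are distinct representatives $\pi(t)\in\mathcal B_t$.

First take $W_0=0$ and $\|a_0\|=1$. By (2), we have $W_t=a_0v_t^\top$ and $a_t=\alpha_ta_0$, where $v_0=0$, $\alpha_0=1$ and
$$v_t=v_{t-1}+\alpha_{t-1}u_t,\qquad \alpha_t=\alpha_{t-1}+v_{t-1}^\top u_t,\qquad \theta_t=\alpha_tv_t.$$
Let $\mathcal O$ be the open set of rank-$N$ matrices $X$ for which all $\alpha_t\ne0$. It contains every sufficiently small rank-$N$ matrix. On $\mathcal O$,
$$\operatorname{span}(\theta_0,\dots,\theta_t)=\operatorname{span}(u_1,\dots,u_t).$$

We claim that, for each $t$, some $X\in\mathcal O$ makes
$$c_1,\dots,c_t,\ e_{\pi(t+1)},\dots,e_{\pi(T)}$$
linearly independent. For $t=1$, this holds because $c_1$ has a nonzero entry at $\pi(1)$.

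Suppose it holds for $t-1\ge1$ at $X$. Choose $n\in\mathbb R^N$ with $n_{\pi(t)}=1$ that is orthogonal to $c_1,\dots,c_{t-1}$ and to $e_{\pi(t+1)},\dots,e_{\pi(T)}$. The vectors $u_1,\dots,u_{t-1}$ are independent. We can therefore choose $\xi$ orthogonal to $\theta_0,\dots,\theta_{t-2}$ with $\xi^\top\theta_{t-1}=1$.

Replace $X$ by $X+s\xi n^\top$. This preserves the logits and gradients of the first $t-1$ steps. At step $t$,
$$n^\top c_t=\sum_{i\in\mathcal B_t}n_i\,\psi(\theta_{t-1}^\top x_i+sn_i).$$
This is strictly decreasing in $s$, because $\psi'<0$ and $n_{\pi(t)}=1$. It is thus nonzero for some $s$ small enough that the new data stay in $\mathcal O$. The claim follows.

At $t=T$ we obtain independent steps $u_1,\dots,u_T$. Since $m\ge T+1$, there is a $W'$ for which $W'u_1,\dots,W'u_T,a_0$ are independent. By continuity, $W_0=sW'$ with small $s\ne0$ gives the required instance. ∎

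### A.5. Proof of Theorem 4.8

Given $Z_0$ and the batches, $T$ gradient queries compute $Z_T$. Theorem 4.1 with $k=T$ gives the lower bound.

For the upper bound, fix $r\ge2$ and put $\lambda=r^{-2}$. By Theorem 4.5 and Proposition 4.6, Algorithm 1 almost surely returns $U=[u_1\cdots u_T]$. Below, $O(\cdot)$ and $o(\cdot)$ are understood in probability, with constants depending on $B$ and $r$.

We use the following bound of Davidson and Szarek (2001). With probability at least $1-2e^{-\tau^2/2}$, the singular values of an $n\times n'$ standard Gaussian matrix lie in
$$\bigl[\sqrt n-\sqrt{n'}-\tau,\ \sqrt n+\sqrt{n'}+\tau\bigr].$$
In particular, $\|X^\top X-I\|=o(1)$.

**Step 1: The batch intersections are recovered.** Let $J_{it}=\mathbf 1\{i\in\mathcal B_t\}$ and $C=[c_1\cdots c_T]$. The row sums of $J$ equal $E$, and its column sums equal $B$. A matrix supported on $J$ therefore has norm at most $B$ times its largest absolute entry. When $\|X\|\le2$, this gives $\|U\|\le2\eta$.

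Put $b_t=u_1+\dots+u_t$ and $M_t=F_1\cdots F_t$, with $M_0=I$. Summation by parts gives
$$M_t-I=M_tK(b_t)-\sum_{s\le t}M_{s-1}K(u_s)K(b_s).$$
We have $\|K(u)\|=\|u\|$ and $\|b_t\|\le2\eta\sqrt T$. Hence
$$\max_t\|M_t-I\|\le\kappa\max_t\|M_t\|,\qquad \kappa=2\eta\sqrt T(1+2\eta T)\to0.$$
It follows that $\max_t\|M_t-I\|\le\kappa/(1-\kappa)=o(1)$.

Every $M_t$ preserves $\operatorname{col}X\times\mathbb R$. This space is independent of $Z_0$ and has dimension $N+1\le Bm$. So $Z_0$ has norm $O(1)$ on it. Consequently, uniformly in $t$ and $i$,
$$\theta_t^\top x_i=\bigl\langle Z_0M_t(0,1),\,Z_0M_t(x_i,0)\bigr\rangle=a_0^\top W_0x_i+o(1).$$
Given $a_0$ and $X$, the variable $a_0^\top W_0x_i$ is a centered Gaussian with variance $\|a_0\|^2\|x_i\|^2/m$. By a union bound, the largest absolute value over $i$ is $O(\sqrt{\log N/m})=o(1)$.

Since $\psi(0)=1/2$, we get $\|2C-J\|=o(1)$. As $\widehat U=2XC$,
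$$\|\widehat U-XJ\|=o(1),\qquad\|\widehat U^\top\widehat U-J^\top J\|=o(1).\tag{4}$$
Thus $\Gamma=J^\top J$ with probability tending to one.

**Step 2: Almost all rows of $J$ are recovered.** For $E=1$, the matrix $\widehat J$ is a row permutation of $J$. Suppose $E\ge2$, and consider the bipartite graph of samples and batches with incidence matrix $J$. Call a batch *good* if the vertices within distance $2r$ of it induce a tree.

Any $2j$ specified edges are all present with probability at most $(B/(N-2j))^{2j}$. For fixed $j$, the expected number of cycles of length $2j$ is therefore at most
$$N^jT^j\bigl(B/(N-2j)\bigr)^{2j}=O(1).$$
A batch that is not good lies within distance $2r$ of a cycle of length at most $4r$. Degrees are at most $B$, so there are $O(1)$ such batches.

Let $t$ be good. Since there is no 4-cycle through $t$, every other batch meets $\mathcal B_t$ in at most one sample. Since there is no 6-cycle through $t$, two batches that meet $\mathcal B_t$ in different samples are disjoint. The $E$-cliques containing $t$ are thus exactly the $B$ distinct sets
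$$\{s:i\in\mathcal B_s\},\qquad i\in\mathcal B_t.$$

This matches the samples lying in a good batch bijectively with the cliques containing a good batch. Every batch lies in at most $B^{E-1}$ cliques, so only $O(1)$ samples and cliques are unmatched. After trimming or padding, some permutation matrix $\Pi$ satisfies
$$\|\Pi^\top\widehat J-J\|_F=O(1).\tag{5}$$

**Step 3: Few eigenvalues of $\Gamma$ are small.** We claim that
$$\lambda\operatorname{tr}(\Gamma+\lambda I)^{-1}\le2T/r+O(1).\tag{6}$$
For $E=1$, this follows from $\Gamma=BI$. For $2\le E\le B$, we use the ridge regression identity
$$\lambda\,e_t^\top(\Gamma+\lambda I)^{-1}e_t=\min_{f\in\mathbb R^N}\ \|e_t-J^\top f\|^2+\lambda\|f\|^2.$$
The minimum is always at most $1$. For a good batch $t$, give each sample $i$ at distance $2j+1$ from $t$, where $0\le j<r$, the value
$$f_i=\frac{(-1)^j(1-j/r)}{B(B-1)^j}.$$
Set $f_i=0$ elsewhere. There are at most $B(B-1)^{2j}$ samples at distance $2j+1$, so $\|f\|^2\le r$.

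We have $(J^\top f)_t=1$. A batch at distance $2j$, where $1\le j\le r$, has one sample at distance $2j-1$ and $B-1$ samples at distance $2j+1$. Its entry in $J^\top f$ therefore has absolute value $1/(rB(B-1)^{j-1})$. There are at most $B(B-1)^{2j-1}$ such batches, so their squared entries sum to at most $r^{-2}$. All more distant entries vanish.

Hence $\|e_t-J^\top f\|^2\le1/r$, and the minimum is at most $1/r+\lambda r=2/r$. Summing over $t$ proves (6).

**Step 4: The error.** Put $R=I-J(\Gamma+\lambda I)^{-1}J^\top$, so that $0\preceq R\preceq I$. By (4), (5) and $\|J\|_F^2=EN$,
$$\|\widehat X\Pi-X(I-R)\|_F=o(\sqrt N).$$
Moreover,
$$\|XR\|_F^2\le\|X\|^2\operatorname{tr}R=\|X\|^2\bigl(N-T+\lambda\operatorname{tr}(\Gamma+\lambda I)^{-1}\bigr).$$
Together with (6), this gives
$$\operatorname{err}(\widehat X)\le1-E/B+2/r+o(1).$$

We also have $\|\widehat X\|_F\le(1+o(1))\sqrt N$, so the algorithm falls back to $0$ with vanishing probability. Its error is always at most $8+2\|X\|_F^2/N$, which is bounded in $L^2$. The error bound therefore holds in expectation as well. Choosing $r>2/\varepsilon$ completes the proof. ∎

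### A.6. Proof of Proposition 4.9

Let $L$ be the strictly upper triangular $T\times T$ matrix of ones. Let $\Sigma$ be the shift with $\Sigma e_t=e_{t-1}$ and $\Sigma e_1=0$. Then $(I+L)^{-1}=I-\Sigma$. Define
$$b=U\mathbf 1,\qquad D=ULU^\top,\qquad G=bb^\top-D^\top=U(I+L)U^\top.$$
We have $\|D\|\le\Lambda^2/2$ and $\|G^+\|\le2/s^2$. The matrix $H=DG^+$ equals $U\Sigma U^+$. For $0\le j\le T$, this gives
$$H^jb=u_1+\dots+u_{T-j},\qquad\|H^j\|\le\gamma.$$
Note that $\gamma\ge T$, since every $\|u_t\|\ge s$.

Expand the product $M$. The terms of degree $j$ have total norm at most $\Lambda^j/j!$. Even degrees are block diagonal, and odd degrees are block off-diagonal. Hence $\tilde D=\tilde M_{11}-I$ and $\tilde b=\tilde M_{12}$ satisfy
$$\|\tilde D-D\|\le\delta+\Lambda^4=\nu\Lambda^2,\qquad\|\tilde b-b\|\le\delta+\Lambda^3\le\nu\Lambda.$$

The matrix $\tilde b\tilde b^\top-\tilde D^\top$ is within $4\nu\Lambda^2$ of $G$. Its best rank-$T$ approximation $\tilde G$ is within $8\nu\Lambda^2\le s^2/4$ of $G$. So $\tilde G$ has rank $T$, and $\|\tilde G^+\|\le4/s^2$.

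For matrices of equal rank, Wedin (1973) gives
$$\|\tilde G^+-G^+\|\le2\|\tilde G^+\|\,\|G^+\|\,\|\tilde G-G\|\le128\nu\Lambda^2/s^4.$$
Thus $\tilde H=\tilde D\tilde G^+$ satisfies $\|\tilde H-H\|\le4\nu\gamma^2+64\nu\gamma^4\le68\nu\gamma^4$.

Put $y_j=\tilde H^j\tilde b$. Then
$$y_j-H^jb=H^j(\tilde b-b)+\sum_{i<j}H^{j-1-i}(\tilde H-H)y_i.$$
If $j\le T$ and $\|y_i\|\le2\Lambda$ for all $i<j$, the right side has norm at most $137\nu\gamma^6\Lambda\le\Lambda$. This gives $\|y_j\|\le2\Lambda$, so the bound holds for all $j\le T$ by induction. The differences $y_{T-t}-y_{T-t+1}$ therefore estimate $u_t$ to the stated accuracy. ∎
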